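# A phase transition in the complexity of the adaptive generic proximal bundle method on sharp problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Adaptive GPB method of Guigues, Monteiro, Tran and Henarejos, with the bundle reset at every cycle, on $\sigma$-sharp convex problems whose subgradients differ by at most $2M$. Its bound $\tilde O(\varepsilon^{-2})$ always improves to $\tilde O(\varepsilon^{-1})$. On positively homogeneous problems with a unique minimizer, the OneCut and TwoCuts variants need only $O(\ln^2(1/\varepsilon))$ iterations if the contraction parameter $\tau$ satisfies $4(1-\tau)M^2/(\tau\sigma^2)<1$. For OneCut, the threshold $1$ is exact as $\tau\to1$: beyond it, a three-dimensional problem with an $\varepsilon$-dependent oracle takes $\Omega(1/\varepsilon)$ iterations. For TwoCuts, the threshold is $1$ when the test tolerance $\kappa_2$ equals $1$, and has order $1+\ln\kappa_2$ in general. Sufficiently far beyond the threshold, the max norm in fixed dimension takes $\Omega(1/\varepsilon)$ iterations under every stepsize rule that respects the method's stepsize cap. Homogeneity can be dropped if the stopping test is damped, but not otherwise.

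## 1. Introduction

The Adaptive GPB method of Guigues, Monteiro, Tran and Henarejos [1] doubles or halves its proximal stepsize according to whether an inner gap contracts at a prescribed rate $\tau$. For nonsmooth convex problems, its bound $\tilde O(\varepsilon^{-2})$ has the same order as that of the fixed-stepsize method [2], because the analysis only keeps the stepsize above a multiple of $\varepsilon$. We ask when the contraction test keeps the stepsize much larger. On sharp problems the answer makes an exponential difference, and it is governed by an explicit threshold.

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, $u_+$ for the positive part, and $\ln^+=\max\{\ln,0\}$. Consider
$$\phi_*=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\}$$
under the following assumptions, where $M,\sigma>0$:

- **(A1)** $f,h$ are proper, closed and convex, $\operatorname{dom}h\subset\operatorname{dom}f$, and an oracle returns $f'(x)\in\partial f(x)$ for $x\in\operatorname{dom}h$;
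- **(A2)** the solution set $X^*$ is nonempty;
- **(A3)** $\|f'(u)-f'(v)\|\le 2M$ for all $u,v\in\operatorname{dom}h$;
- **(A4)** $\phi(x)-\phi_*\ge\sigma\operatorname{dist}(x,X^*)$ for all $x$.

The first three are the nonsmooth case of the setting of [1], and (A4) is sharpness. We call the problem *homogeneous* if $f$ and $h$ are positively homogeneous and $X^*=\{0\}$. The test problem MXHILB of [1] is an example.

Bounds for related bundle methods appear in [2–5], under convexity, strong convexity or Hölder smoothness. Linear convergence under sharpness goes back to Polyak's subgradient method [6], which uses $\phi_*$. Díaz and Grimmer [7] obtain it for the classical proximal bundle method, using either stepsizes that depend on $\sigma$ and $\phi_*$ or several parallel copies. Lin and Zhang [8] obtain it for piecewise smooth functions with quadratic growth, provided enough cuts are stored. Jiang, Tang and Zhang [9] treat unknown growth with bundle-level methods. We know of no earlier analysis of the contraction test under sharpness, and of no lower bound for it.

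We allow a damping parameter $\chi\in[0,1)$ in the stopping test, borrowed from [3]. The method of [1] is the case $\chi=0$. Put
$$\bar\chi=1-\chi,\qquad \gamma=\frac{4(1-\tau)M^2}{\bar\chi\,\tau\,\sigma^2}.\tag{1}$$
Every cycle starts from the single cut at its prox-center, the initialization suggested in [1]. For the OneCut and TwoCuts variants we prove the following.

1. The complexity is always $O(\varepsilon^{-1}\ln(1/\varepsilon))$ (Theorem 3.3).
2. Suppose that the problem is homogeneous or that $\chi>0$. The complexity is $O(\ln^2(1/\varepsilon))$ if $\gamma<1$. For TwoCuts, $\gamma<\frac14\ln\kappa_2$ also suffices (Theorem 3.5).
3. For $\tau$ close to $1$, there are homogeneous problems, with oracles depending on $\varepsilon$, that take $\Omega(1/\varepsilon)$ iterations. Their $\gamma$ is arbitrarily close to $1$ for OneCut, and also for TwoCuts with $\kappa_2=1$. For TwoCuts in general it is arbitrarily close to $4\ln(3\kappa_2)$ (Theorem 4.1).
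4. On $\|x\|_\infty$ in $\mathbb R^n$, from a suitable starting point, every choice of stepsizes below a fixed cap takes $\Omega(1/\varepsilon)$ iterations. This holds for OneCut if $(1-\tau)n\ge72$, and for TwoCuts with an extra logarithmic factor in that condition (Theorem 4.2).
5. If $\chi=0$, there are nonhomogeneous problems of dimension $O(1/\varepsilon)$ that take $\Omega(1/\varepsilon)$ iterations however small $\gamma$ is (Proposition 4.3).

Section 2 recalls the method, Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes. Auxiliary proofs are in the Appendix.

## 2. Adaptive GPB

The parameters are $\varepsilon>0$, $\tau\in(0,1)$, $\kappa_1\le1\le\kappa_2$, $0<\lambda_0\le\bar\lambda$ and $\chi\in[0,1)$. Let $\ell_f(\cdot;x)=f(x)+\langle f'(x),\cdot-x\rangle$. A *cycle* has a fixed prox-center $x^c$ and stepsize $\lambda$. Its $i$-th iteration uses a model $\Gamma_i\le\phi$ and computes the minimizer $x_i$ and the value $m_i$ of
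$$\min_u\Big\{\Gamma_i(u)+\frac1{2\lambda}\|u-x^c\|^2\Big\}.\tag{2}$$

### 2.1. Bundle update blackbox

The first model is $\Gamma_1=A_1+h$, where $A_1=\ell_f(\cdot;x^c)$. The blackbox BU of [1, 2] returns a closed convex $\Gamma_{i+1}$ with
$$\tau\bar\Gamma_i+(1-\tau)[\ell_f(\cdot;x_i)+h]\le\Gamma_{i+1}\le\phi.\tag{3}$$
Here $\bar\Gamma_i$ is a closed convex function that gives the same minimizer and value in (2) as $\Gamma_i$. Two instances, both with $\bar\Gamma_i=A_i+h$, are:

- **OneCut:** $A_{i+1}=\tau A_i+(1-\tau)\ell_f(\cdot;x_i)$ and $\Gamma_{i+1}=A_{i+1}+h$.
- **TwoCuts:** $\Gamma_{i+1}=\max\{A_i,\ell_f(\cdot;x_i)\}+h$, and $A_{i+1}$ is the convex combination of the two pieces given by optimal multipliers in (2).

Let $s_i=\nabla A_i$. If $h=0$, or if $h$ is the indicator of an inactive constraint, then
$$x_i=x^c-\lambda s_i,\qquad m_i=A_i(x^c)-\frac\lambda2\|s_i\|^2,\tag{4}$$
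and TwoCuts selects the combination that maximizes this value.

### 2.2. Adaptive GPB subroutine

For $c\in[0,1]$ let $\phi_c(u)=\phi(u)+\frac c{2\lambda}\|u-x^c\|^2$. The cycle receives an incumbent $y_0$. At iteration $i$ it takes $y_i\in\{x_i,y_{i-1}\}$ with the smaller value of $\phi_\chi$, and sets
$$t_i=\phi_\chi(y_i)-m_i,\qquad \hat t_i=t_i-\frac\varepsilon4,\qquad \alpha_i=\frac{\hat t_i}{\tau^{i-1}\hat t_1}\quad(\alpha_1=1).$$

- If $t_i\le\varepsilon/2$, the cycle is *successful* and returns $(x_i,y_i)$. It is *very good* if also $\alpha_i\le\kappa_1$.
- Otherwise, if $\alpha_i>\kappa_2$, the cycle stops and is *bad*.
- Otherwise the cycle continues.

### 2.3. Main loop of Adaptive GPB

Start with $\hat y_0=\hat x_0\in\operatorname{dom}h$ and $\lambda=\lambda_0$. *Stage* $k$ runs cycles with $(x^c,y_0)=(\hat x_{k-1},\hat y_{k-1})$, halving $\lambda$ after each bad one, until a cycle succeeds. That cycle has stepsize $\lambda_k$ and output $(\hat x_k,\hat y_k)$. If it is very good, $\lambda$ is replaced by $\min\{2\lambda,\bar\lambda\}$.

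An $\varepsilon$-solution is a point with $\phi\le\phi_*+\varepsilon$. We assume that $\hat x_0$ is not one. Let $N(\varepsilon)$ be the total number of iterations until $\hat x_k$ or $\hat y_k$ is an $\varepsilon$-solution. For $\chi=0$ this is the criterion of [1]. Our lower bounds also hold if every trial point $x_i$ is accepted as an output.

## 3. Complexity analysis

The plan is to (i) refine the recursion for $t_i$, (ii) show that stepsizes proportional to the distance to $X^*$ pass the test, and (iii) deduce that this distance decreases geometrically.

For a given cycle, write $d=\operatorname{dist}(x^c,X^*)$, $r_i=\|x_i-x^c\|$, and
$$\delta=\frac{2(1-\tau)\lambda M^2}{\tau}=\frac{\bar\chi\gamma\lambda\sigma^2}2,\qquad C=\frac12\max\{(2M+\sigma)^2,(1+\gamma)\sigma^2\}.$$
The next two lemmas are proved in the Appendix. They adapt arguments from [1, 2]. The essential addition is the negative term in Lemma 3.1(a).

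**Lemma 3.1.** *For every BU, the following hold.*

*(a) $t_{i+1}\le\tau t_i+(1-\tau)\eta_{i+1}$, where*
$$\eta_i:=\phi_\chi(y_i)-\phi_1(x_i)+\delta\le\delta-\frac{\bar\chi r_i^2}{2\lambda}.$$

*(b) $t_1\le2\lambda M^2/\bar\chi$, $\ \phi_1\ge\phi_*+\sigma d-\lambda\sigma^2/2$, and $m_i\ge\phi_*+\sigma d-C\lambda$.*

*(c) $2\lambda(m_i-\phi_*)\le d^2-\operatorname{dist}(x_i,X^*)^2\le2dr_i$.*

*(d) For OneCut and TwoCuts on a homogeneous problem, $m_i=(\|x^c\|^2-\|x_i\|^2)/(2\lambda)$.*

**Lemma 3.2.** *Define*
$$T=2+\frac1{1-\tau}\ln^+\frac{8\kappa_2\bar\lambda M^2}{\bar\chi\varepsilon},\qquad \underline\lambda=\min\Big\{\lambda_0,\frac{\tau\varepsilon}{16(1-\tau)M^2}\Big\}.$$
*Every stepsize is at least $\underline\lambda$, and the first $k$ stages take at most $\big(2k+\log_2(\lambda_0/\underline\lambda)\big)T$ iterations.*

Let $d_k=\operatorname{dist}(\hat x_k,X^*)$. Call stage $k$ *nonterminal* if no $\hat x_j$ or $\hat y_j$ with $j\le k$ is an $\varepsilon$-solution. The last value $m$ of such a stage satisfies $m\ge\phi_\chi(\hat y_k)-\varepsilon/2$, and $\phi_\chi(\hat y_k)>\phi_*+\varepsilon$. Hence Lemma 3.1(c) gives
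$$d_{k-1}^2-d_k^2\ \ge\ 2\lambda_k(m-\phi_*)\ \ge\ \lambda_k\big(\phi_\chi(\hat y_k)-\phi_*\big)\ >\ \lambda_k\varepsilon.\tag{5}$$

**Theorem 3.3.** *For every BU, the number of nonterminal stages is at most*
$$\frac{2d_0}\sigma\max\Big\{\frac1{\underline\lambda},\frac{2C}\varepsilon\Big\}.$$
*Thus $N(\varepsilon)=O(\varepsilon^{-1}\ln(1/\varepsilon))$.*

*Proof.* If $C\lambda_k\le\sigma d_{k-1}/2$, then (5) and Lemma 3.1(b) give $d_{k-1}^2-d_k^2\ge\underline\lambda\sigma d_{k-1}$. Otherwise (5) gives $d_{k-1}^2-d_k^2\ge\sigma d_{k-1}\varepsilon/(2C)$. In both cases $d_{k-1}-d_k\ge\frac\sigma2\min\{\underline\lambda,\varepsilon/(2C)\}$. Sum over $k$ and apply Lemma 3.2. ∎

We now find a range of safe stepsizes that does not shrink with $\varepsilon$.

**Lemma 3.4.** *A cycle with $\lambda\le\beta d/\sigma$ is not bad in either of the following cases.*

*(a) The BU is arbitrary, $\gamma<1$, and*
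$$\beta=\frac{(1-\sqrt\gamma)\,\xi}2,\qquad \xi=\max\Big\{1-\frac1{\kappa_2},\ \frac{\bar\chi\sigma^2}{2M^2+\sigma^2}\Big\}.$$

*(b) The variant is TwoCuts, $4\gamma<\ln\kappa_2$, and $\beta=(1-\rho)\sigma^2/C$ with $\rho=\sqrt{4\gamma/\ln\kappa_2}$.*

*Proof.* Suppose the cycle is declared bad at iteration $i$. Then $i\ge2$, and $t_j>\varepsilon/2$ for all $j\le i$.

(a) Put $B=(1-\sqrt\gamma)\sigma d/2$, so that $2\delta\le\lambda\sigma^2\le\xi B\le B$. Since $\alpha_i>\kappa_2\ge\alpha_{i-1}$, we have $\hat t_i>\tau\hat t_{i-1}$, which forces $\eta_i>0$. By Lemma 3.1(a,b),
$$r_i<\sqrt\gamma\,\lambda\sigma,\qquad \phi_\chi(y_i)>\phi_1(x_i)-\delta\ge\phi_*+\sigma d-\lambda\sigma^2.$$
Lemma 3.1(c) now gives $m_i<\phi_*+\sqrt\gamma\,\sigma d$. Therefore $t_i>2B-\lambda\sigma^2\ge B$.

If $\xi$ equals the second term of its maximum, then $t_1\le2\lambda M^2/\bar\chi\le B$. Lemma 3.1(a) gives $t_i\le\max\{t_1,\delta\}\le B$, a contradiction.

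If $\xi=1-1/\kappa_2$, we use $\hat t_i>t_i/2>B/2$ and Lemma 3.1(a) to get
$$\hat t_i\le\tau^{i-1}\hat t_1+\delta\le\tau^{i-1}\hat t_1+\xi\hat t_i.$$
This says $\alpha_i\le\kappa_2$, again a contradiction.

(b) We use a quadratic recursion of the kind familiar from null-step analyses [7, 10]. Lemma 3.1(b,c) gives $m_j\ge\phi_*+\rho\sigma d$ and $r_j\ge\rho\lambda\sigma$ for all $j$. Set
$$c=\frac{\bar\chi\rho^2\lambda\sigma^2}2,\qquad u_j=t_j+c,\qquad E=8\lambda M^2.$$
For $j<i$, let $D=\|x_{j+1}-x_j\|$. Since $\Gamma_{j+1}$ dominates both $\ell_f(\cdot;x_j)+h$ and $\bar\Gamma_j$,
$$u_{j+1}\le\phi(x_{j+1})-\Gamma_{j+1}(x_{j+1})\le2MD,\qquad u_j-u_{j+1}\ge m_{j+1}-m_j\ge\frac{D^2}{2\lambda}.$$
Thus $u_{j+1}/u_j\le p_j:=E/(E+u_{j+1})<1$. It follows that $\hat t_{j+1}/\hat t_j\le p_j$ and $1/u_{j+1}-1/u_j\ge p_j/E$. Hence
$$\ln\frac{\alpha_{j+1}}{\alpha_j}\le\frac{p_j}\tau-1\le\frac{1-\tau}\tau\,p_j\le\frac{(1-\tau)E}\tau\Big(\frac1{u_{j+1}}-\frac1{u_j}\Big).$$
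Summing and using $u_i>c$ gives $\ln\alpha_i\le(1-\tau)E/(\tau c)=4\gamma/\rho^2=\ln\kappa_2$, a contradiction. ∎

**Theorem 3.5.** *Assume case (a) or (b) of Lemma 3.4, and let $\omega=\min\{\beta/2,\lambda_0\sigma/d_0\}$. Assume also one of the following:*

*(i) $\chi>0$, in which case put $q=\min\{\omega,\chi\}$;*

*(ii) $\chi=0$, the problem is homogeneous, and the variant is OneCut or TwoCuts, in which case put $q=\omega$.*

*Then*
$$N(\varepsilon)\le\Big(4+\frac8q\ln^+\frac{\sigma d_0}{\omega\varepsilon}+\log_2\frac{\lambda_0}{\underline\lambda}\Big)T=O\big(\ln^2(1/\varepsilon)\big).$$

*Proof.* Note that $\omega\le1$, and consider only nonterminal stages. By Lemma 3.4, a halving in stage $j$ leaves a stepsize above $\beta d_{j-1}/(2\sigma)$. The distances decrease by (5), so
$$\lambda_k\ge\omega d_{k-1}/\sigma.\tag{6}$$
We claim that $d_k^2\le(1-q/2)d_{k-1}^2$.

In case (i), sharpness gives
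$$\phi_\chi(\hat y_k)-\phi_*\ge\min_{r\ge0}\Big\{\sigma(d_{k-1}-r)_++\frac{\chi r^2}{2\lambda_k}\Big\}\ge\min\Big\{\frac{\sigma d_{k-1}}2,\frac{\chi d_{k-1}^2}{2\lambda_k}\Big\}.$$
The claim follows from (5) and (6).

In case (ii), we first show by induction that $\|\hat x_k\|\le\|\hat y_k\|$. If $\hat y_k=\hat y_{k-1}$, this follows from $d_k\le d_{k-1}$. Otherwise $\hat y_k=y_j=x_j$ for some iteration $j$ of the successful cycle, which ends at an iteration $i\ge j$. If $j=i$ there is nothing to prove. If $j<i$, then $t_j>\varepsilon/2\ge t_i$ gives $m_i>m_j$, so $\|x_i\|<\|x_j\|$ by Lemma 3.1(d).

Consequently $\phi(\hat y_k)-\phi_*\ge\sigma d_k$. Now (5) and (6) give $(1+\omega)d_k^2\le d_{k-1}^2$, which implies the claim.

Finally, (5) and (6) give $d_{k-1}>\omega\varepsilon/\sigma$. Every nonterminal stage therefore has $k\le1+\frac4q\ln^+\frac{\sigma d_0}{\omega\varepsilon}$. Add the terminal stage and apply Lemma 3.2. ∎

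*Remark on the condition number.* Let $M\ge\sigma$ and $\varepsilon\le\sigma d_0/2$. With $\chi=\gamma=1/2$, $\kappa_2=2$ and $\lambda_0=\bar\lambda=d_0/\sigma$, the bound is $O\big(\frac{M^2}{\sigma^2}\ln^2\frac{M^2d_0}{\sigma\varepsilon}\big)$ with an absolute constant. This is Polyak's rate up to logarithmic factors, obtained without using $\phi_*$.

## 4. Worst-case examples

### 4.1. Ridge

The first family shows that the conditions on $\gamma$ in Lemma 3.4 have the right size.

**Theorem 4.1.** *Fix $\chi$, $\kappa_2$ and a number $\bar\gamma$ in one of these cases:*

*(i) OneCut, with $\bar\gamma>1$;*

*(ii) TwoCuts, with $\kappa_2=1$ and $\bar\gamma>1$;*

*(iii) TwoCuts, with $\bar\gamma>4\ln(3\kappa_2)$.*

*For every $\tau$ sufficiently close to $1$, there is a homogeneous problem with $\gamma\le\bar\gamma$ and the following property. For all $\kappa_1$ and $\lambda_0\le\bar\lambda$, there are $\hat x_0$ and $c>0$ such that, for every small $\varepsilon$, some oracle gives $N(\varepsilon)\ge c/\varepsilon$. In cases (i) and (ii) the dimension is three.*

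*Proof.* **The family.** Write $x=(z,v,w)$, with $z,v$ scalars. Take $0<\sigma<1$, $0<a\le b$, and vectors $u_1,\dots,u_K$ whose convex hull contains $0$. Put
$$g_0=(1,a,0),\qquad g_j=(1,-b,u_j)\ \ (1\le j\le K),\qquad \bar g=(1,-b,0),$$
$$f(x)=\max\{\sigma\|x\|,\langle g_0,x\rangle,\dots,\langle g_K,x\rangle\},$$
and let $h$ be the indicator of $\{v\le0\}$. The problem is homogeneous and $\sigma$-sharp, and $f(x)\ge z$. Let $2M$ be the diameter of the union of $\{g_0,\dots,g_K\}$ and the ball of radius $\sigma$ about $0$. Then every oracle satisfies (A3).

The *ridge* is the line $v=0$, $w=0$. The oracle depends on a constant $H$, chosen below. Where the term $\sigma\|x\|$ is inactive, it returns:

- $g_0$ on the ridge;
- at a point $(z,-a\lambda,0)$ with $\lambda>0$, the vector $\bar g$ if $\lambda\le H\varepsilon$, and $g_1$ otherwise;
- elsewhere, the active $g_j$ of smallest index.

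Start at $(R,0,0)$ and consider cycles whose center has $z^c\ge R/2$. We will see that these centers lie within $a\bar\lambda$ of the ridge. Trial points lie within $\bar\lambda\max_j\|g_j\|$ of their center. For large $R$, all these points have $z>\sigma\|x\|$ and $z\ge R/4$. So the norm term is inactive there, and none of them is an $\varepsilon$-solution if $\varepsilon<R/4$.

All trial points of a cycle have $z=z^c-\lambda$. Hence the incoming incumbent satisfies $\phi_\chi(y_0)\ge z^c$. Define
$$\nu=\frac{\bar\chi(1+a^2)}2,\qquad \zeta=a(a+b)-\nu.$$
We will always have $0<\zeta\le(1+a^2)/2$. From a center on the ridge,
$$x_1=(z^c-\lambda,-a\lambda,0),\qquad m_1=z^c-\frac\lambda2(1+a^2),\qquad \phi_\chi(x_1)=m_1+\zeta\lambda\le z^c.$$
Thus $t_1=\zeta\lambda$. We next choose the data, independently of $\varepsilon$, so that
$$\text{every cycle centered on the ridge with }\lambda>H\varepsilon\text{ is bad.}\tag{7}$$

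**Cases (i) and (ii).** Fix $a$ small, $\sigma$ close to $1$, and $\Theta$ such that $2a^2\le\nu$ and $1+a^2<\Theta<\bar\gamma\sigma^2$. Let $w$ be scalar, and take
$$K=2,\qquad u_1=V:=\sqrt{\frac{\bar\chi\Theta}{1-\tau}},\qquad u_2=-1.$$
We will choose $\zeta\in(0,\nu]$, which determines $b\in[a,2\nu/a]$. As $\tau\to1$, uniformly in this choice, $2M=V+O(1)$ and $\gamma\to\Theta/\sigma^2<\bar\gamma$.

Let $D^2=\|g_1-g_0\|^2=V^2+(a+b)^2$, so that $(1-\tau)D^2\ge\bar\chi\Theta>2\nu$. Both cuts equal $z^c$ at the center. By (4), $x_2=x_1-\lambda\vartheta(g_1-g_0)$, where $\vartheta=1-\tau$ for OneCut and $\vartheta=a(a+b)/D^2$ for TwoCuts. For $\tau$ close to $1$, this point has $v<0$, as (4) requires.

The vector $g_2-\chi g_0$ is a subgradient of $\phi_\chi$ at $x_1$, and for $\tau$ close to $1$,
$$\langle g_2-\chi g_0,\,g_1-g_0\rangle=(b+\chi a)(a+b)-V\le0.$$
So $\phi_\chi(x_2)\ge\phi_\chi(x_1)$, and (4) yields
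$$t_2=\lambda\Big[\zeta-\vartheta(\zeta+\nu)+\frac{\vartheta^2D^2}2\Big].$$

In case (i), this gives $t_2\ge\lambda(1-\tau)(\bar\chi\Theta/2-\nu)$, a positive bound independent of $\zeta$. Choose $\zeta$ so small that $t_2>\kappa_2t_1$. Then (7) holds with $H=1/(2\zeta)$.

In case (ii), choose $\zeta=\nu$. Then $t_2=(1-2\nu/D^2)t_1>\tau t_1$. Both gaps are fixed multiples of $\lambda$, so (7) holds for large $H$.

**Case (iii).** Fix $\sigma$ with $4\ln(3\kappa_2)<\bar\gamma\sigma^2$, and take
$$a=b=\sqrt{\bar\chi},\quad K=1+\Big\lceil\frac{\ln(3\kappa_2)}{1-\tau}\Big\rceil,\quad V^2=2\bar\chi K,\quad u_j=V\Big(e_j-\frac{\mathbf 1}K\Big)\in\mathbb R^K.$$
Here $\zeta=\bar\chi(3-\bar\chi)/2\le(1+a^2)/2$. For $\tau$ close to $1$ we have $2M=\sqrt2V$, so $\gamma\to4\ln(3\kappa_2)/\sigma^2<\bar\gamma$.

Any two distinct vectors among $g_0,\dots,g_K$ have inner product $\chi$. Also $\|g_0\|^2=\chi+2\bar\chi$, and $\|g_j\|^2=\chi+V^2$ for $j\ge1$. We claim that for $i\le K$,
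$$s_i=p_i\Big(\frac{g_0}{2\bar\chi}+\sum_{j=1}^{i-1}\frac{g_j}{V^2}\Big),\qquad p_i=\frac{2\bar\chi K}{K+i-1}\in(\bar\chi,2\bar\chi].$$
This vector has inner product $\chi+p_i$ with $g_j$ for $j<i$, and $\chi$ for $j\ge i$. It is therefore the least-norm point of $\operatorname{conv}\{g_0,\dots,g_{i-1}\}$, and the oracle returns $g_i$ at $x^c-\lambda s_i$. The claimed $s_{i+1}$ lies on the segment $[s_i,g_i]$, so TwoCuts selects it. The weight of $g_0$ exceeds $1/2$, so the constraint stays inactive. This proves the claim.

It follows that $f(x_i)=z^c-\lambda\chi$ and $\|s_i\|^2=\chi+p_i$. Thus $\phi_\chi(x_i)$ is nonincreasing, and
$$t_i=\frac\lambda2\big[(1+\chi)p_i-\chi\bar\chi\big]\ge\frac{\lambda\bar\chi}2>\frac{t_1}3\qquad(i\le K).$$
Since $\kappa_2\tau^{K-1}\le1/3$, for large $H$ the cycle is declared bad by iteration $K$. This proves (7).

**The whole run.** Consider a cycle centered on the ridge with $\lambda\le H\varepsilon$.

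Suppose $t_1\le\varepsilon/2$, which always holds in case (i). The cycle succeeds at $x_1$. The next cycle has a stepsize in $[\lambda,2\lambda]$ and starts with the subgradient $\bar g$. Since $b\ge a$, the constraint puts its first trial point on the ridge. The model is exact there, so that cycle succeeds at once.

Suppose instead that $t_1>\varepsilon/2$, so the variant is TwoCuts. Then $\Gamma_2=\max\{\langle g_0,\cdot\rangle,\langle\bar g,\cdot\rangle\}+h$ and $x_2=(z^c-\lambda,0,0)$. The model is again exact, and the cycle succeeds on the ridge.

Together with (7), this shows that every stage lowers $z$ by at most $2H\varepsilon$. Hence $N(\varepsilon)\ge R/(4H\varepsilon)$. ∎

### 4.2. MaxNorm

Ridge uses the doubling rule and an oracle tuned to $\varepsilon$. Further from the threshold, neither is needed. Let $f=\|\cdot\|_\infty$ on $\mathbb R^n$ and $h=0$, with any oracle that returns signed coordinate vectors. Then $M=1$ and $\sigma=n^{-1/2}$. By Theorem 3.5, Adaptive GPB takes $O(\ln^2(1/\varepsilon))$ iterations when $(1-\tau)n<\bar\chi\tau/4$.

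**Theorem 4.2.** *Let $\hat x_0=R\mathbf 1$ with $R\ge4\bar\lambda$, and let $\varepsilon<R/2$. Suppose that*
$$(1-\tau)n\ge72\ \ \text{for OneCut},\qquad (1-\tau)n\ge36\ln\frac{1296\,\kappa_2n^2}{\bar\chi^3}\ \ \text{for TwoCuts}.$$
*Then, however the stepsize of each cycle is chosen in $(0,\bar\lambda]$,*
$$N(\varepsilon)\ge\frac{nR}{64\,\varepsilon}=\frac{M^2d_0}{64\,\sigma\varepsilon}.$$

The maximum of coordinates is the classical hard function of Nemirovski and Yudin [11]. Their argument ends once every coordinate has been revealed. Here $n$ is fixed as $\varepsilon\to0$, so we use two potential functions instead.

*Proof.* Consider cycles whose center has coordinate mean at least $3R/4$. We check by induction that every trial point is nonnegative and has the form $x^c-\lambda\theta$, where $\theta$ is a probability vector supported on the indices returned in that cycle. Such a point has mean at least $R/2$. If $e_j$ is returned at it, then the $j$-th coordinate of $x^c$ is at least $R/2\ge\lambda$, which keeps later trial points nonnegative. In particular, none of these points is an $\varepsilon$-solution.

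Let $\Lambda_k=\lambda_1+\dots+\lambda_k$. The mean of $\hat x_k$ is $c_k=R-\Lambda_k/n$. We may assume there is a first stage $J$ with $c_J<3R/4$, since otherwise $N(\varepsilon)=\infty$. Then $\Lambda_J>nR/4$.

For $k\le J$, write $\hat x_k=\hat x_{k-1}-\lambda_k\theta_k$, and let $i_k$ be the length of the successful cycle. Lemma A.1 gives
$$\|\theta_k\|^2\ge\max\{1/i_k,\ 36/n\}.\tag{8}$$
With sums over $1\le k\le J$, put $S=\sum\lambda_k^2$ and $Q=\sum\lambda_k^2\|\theta_k\|^2$. Define
$$v_k=\hat x_k-c_k\mathbf 1,\qquad a_k=v_{k-1}+\frac{\lambda_k}n\mathbf 1=v_k+\lambda_k\theta_k,\qquad \psi_k=f(\hat y_k)-c_k.$$

**First potential.** By Lemma 3.1(d), the last value $m$ of stage $k$ is $c_k+(\|a_k\|^2-\|v_k\|^2)/(2\lambda_k)$. The stopping test gives $m\ge f(\hat y_k)-\varepsilon/2$. Since $\|a_k\|^2=\|v_{k-1}\|^2+\lambda_k^2/n$ and $v_0=0$, summation yields
$$\|v_J\|^2+2\sum\lambda_k\psi_k\le\varepsilon\Lambda_J+\frac Sn.\tag{9}$$

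**Second potential.** Let $\Psi(v)=2\|v_+\|^2-\|v\|^2$, the sum of the signed squares of the coordinates, and let $P_k=\|(a_k)_+\|_1$. For real $p\ge p'$ we have $p|p|-p'|p'|\ge(p-p')^2/2$. This inequality and the convexity of $\|v_+\|^2$ give, respectively,
$$\Psi(a_k)-\Psi(v_k)\ge\frac{\lambda_k^2\|\theta_k\|^2}2,\qquad \Psi(a_k)-\Psi(v_{k-1})\le\frac{4\lambda_kP_k-\lambda_k^2}n.$$
Subtracting and summing,
$$\frac Q2\le\|v_J\|^2+\frac4n\sum\lambda_kP_k-\frac Sn.\tag{10}$$

**Comparing the potentials.** If $\hat y_k=\hat x_0$, then $\psi_k\ge0$ and $P_k\le n\psi_k$. Otherwise $\hat y_k=\hat x_{j-1}-\lambda_j\theta$ for some $j\le k$ and some probability vector $\theta$. Coordinatewise,
$$\hat x_{k-1}\le\hat x_{j-1}\le f(\hat y_k)\mathbf 1+\lambda_j\theta,$$
so $a_k\le\psi_k\mathbf 1+\lambda_j\theta$. Also $f(\hat y_k)\ge c_j$, so $n\psi_k\ge\Lambda_k-\Lambda_j\ge0$. Therefore
$$P_k\le n\psi_k+\lambda_j\le2n\psi_k+(\lambda_j-\Lambda_k+\Lambda_j)_+.$$
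For each fixed $j$,
$$\sum_{k\ge j}\lambda_k(\lambda_j-\Lambda_k+\Lambda_j)_+\le\lambda_j^2+\int_0^{\lambda_j}(\lambda_j-s)\,ds=\frac32\lambda_j^2.$$
Hence $\sum\lambda_kP_k\le2n\sum\lambda_k\psi_k+\frac32S$. Insert this in (10), then use (9) and (8):
$$\frac Q2\le\|v_J\|^2+8\sum\lambda_k\psi_k+\frac{5S}n\le4\varepsilon\Lambda_J+\frac{9S}n\le4\varepsilon\Lambda_J+\frac Q4.$$
Thus $Q\le16\varepsilon\Lambda_J$. By Cauchy–Schwarz and (8), $\Lambda_J^2\le Q\sum i_k$. We conclude that $\sum i_k\ge\Lambda_J/(16\varepsilon)>nR/(64\varepsilon)$. ∎

### 4.3. Incumbent

The last example shows that homogeneity cannot be removed from Theorem 3.5(ii). One early trial point is almost optimal, and the undamped test then accepts long steps that barely approach the solution.

**Proposition 4.3.** *Let $\chi=0$ and $\varepsilon\le\bar\lambda/2$, with the other parameters arbitrary. For OneCut and for TwoCuts, there is a problem of dimension $O(\bar\lambda/\varepsilon)$ with $h=0$, $\sigma=1$, $M=8\bar\lambda/\lambda_0$ and $d_0=8\bar\lambda$ on which $N(\varepsilon)\ge3d_0/(8\varepsilon)$.*

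*Proof.* Put $R=8\bar\lambda$, $\Delta=2\varepsilon$, $G=(R-\Delta)/\lambda_0\ge7$ and $J=\lfloor3R/(8\varepsilon)\rfloor$. For $x=(x^0,\dots,x^J)$, let
$$f(x)=\|x\|+\max\{0,\ (G-1)(x^0-R),\ b_1x^1,\dots,b_Jx^J\}.$$
The numbers $0<b_k\le\sqrt{2R/\lambda_0}$ are chosen along the run. This is consistent, because $b_k$ affects no oracle answer before stage $k+1$. The function is $1$-sharp and $(R/\lambda_0)$-Lipschitz.

Start at $Re_0$, where the oracle returns $Ge_0$. Then $x_1=\Delta e_0$ becomes the incumbent. At all trial points of this cycle except the last, the oracle returns $e_0$. By (4), identifying $s_i$ with its only nonzero coordinate,
$$t_i=F(s_i),\qquad F(s)=\Delta-R+\lambda_0s^2/2.$$
Here $F$ is convex, $F(1)<0$ and $F(G)>\varepsilon/2$. TwoCuts has $s_2=1$. OneCut has $s_{i+1}=\tau s_i+1-\tau$, so $t_{i+1}\le\tau t_i$. In both cases the cycle succeeds at a new point. There $\lambda_0s_i^2\le2R$, so $R/2\le d_1<R$.

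Now let $1\le k\le J$. Suppose that $d_k\ge R/4$, that $0<\hat x_k^0<R$, and that the other coordinates of $\hat x_k$ are nonpositive and vanish from index $k$ on. Then $f(\hat x_k)=d_k$. With $\lambda$ the current stepsize, set
$$b_k^2=\frac{2(d_k-\Delta)}\lambda-1\ge1,\qquad f'(\hat x_k)=\frac{\hat x_k}{d_k}+b_ke_k.$$
By (4), $m_1=\Delta$, so the cycle succeeds at once. Its output satisfies
$$\hat x_{k+1}=\Big(1-\frac\lambda{d_k}\Big)\hat x_k-\lambda b_ke_k,\qquad d_{k+1}^2=d_k^2-2\lambda\Delta\ge\frac{R^2}4-4\bar\lambda\varepsilon J\ge\frac{R^2}{16}.$$
The hypotheses therefore persist. In the first $J+1$ stages, every trial point has value at least $\Delta>\varepsilon$. ∎

Here $M/\sigma$ does not depend on $\tau$, so $\gamma\to0$ as $\tau\to1$.

## 5. Conclusion

On sharp problems, the bound of [1] improves to $\tilde O(1/\varepsilon)$. For the undamped OneCut and TwoCuts variants, this order is tight up to a logarithm for every choice of parameters. On homogeneous problems, or with damping, the complexity becomes polylogarithmic when $\gamma<1$. Enlarging $\kappa_2$ does not move this asymptotic threshold for OneCut, and moves it only logarithmically for TwoCuts.

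Two questions remain open. For TwoCuts with $\kappa_2>1$, we have located the threshold only between $\max\{1,\frac14\ln\kappa_2\}$ and $4\ln(3\kappa_2)$. Also, our lower bounds use the reset of the bundle, and we do not know whether they persist when the aggregate cut is carried from one cycle to the next.

## References

[1] V. Guigues, R. D. C. Monteiro, B. Tran, A. W. Henarejos. Complexity and numerical experiments of a new adaptive generic proximal bundle method. arXiv:2410.11066.

[2] J. Liang, R. D. C. Monteiro. A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. arXiv:2110.01084.

[3] V. Guigues, J. Liang, R. D. C. Monteiro. Universal subgradient and proximal bundle methods for convex and strongly convex hybrid composite optimization. arXiv:2407.10073.

[4] R. D. C. Monteiro, H. Zhang. Parameter-free proximal bundle methods with adaptive stepsizes for hybrid convex composite optimization problems. arXiv:2410.20751.

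[5] F.-Y. Liao, Y. Zheng. Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806.

[6] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.

[7] M. Díaz, B. Grimmer. Optimal convergence rates for the proximal bundle method. arXiv:2105.07874.

[8] Z. Lin, Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.

[9] L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.

[10] K. C. Kiwiel. Efficiency of proximal bundle methods. *J. Optim. Theory Appl.* 104, 2000.

[11] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

## Appendix A. Technical results

**Proof of Lemma 3.1.** Convexity and (A3) give $f(u)-\ell_f(u;x)\le2M\|u-x\|$ on $\operatorname{dom}h$.

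(a) Let $D=\|x_{i+1}-x_i\|$. By (3) and the strong convexity of the objective in (2),
$$m_{i+1}\ge\tau\Big(m_i+\frac{D^2}{2\lambda}\Big)+(1-\tau)\big(\phi_1(x_{i+1})-2MD\big)\ge\tau m_i+(1-\tau)\big(\phi_1(x_{i+1})-\delta\big).\tag{11}$$
Subtract this from $\phi_\chi(y_{i+1})$ and use $\phi_\chi(y_{i+1})\le\phi_\chi(y_i)$. The bound on $\eta_i$ follows from $\phi_\chi(y_i)\le\phi_\chi(x_i)$.

(b) We have $m_1\ge\phi_1(x_1)-2Mr_1$, so $t_1\le2Mr_1-\bar\chi r_1^2/(2\lambda)\le2\lambda M^2/\bar\chi$. By (A4), $\phi(u)\ge\phi_*+\sigma d-\sigma\|u-x^c\|$. Minimizing quadratics in $\|u-x^c\|$ gives the bound on $\phi_1$, and also
$$m_1\ge\phi_*+\sigma d-\frac\lambda2(2M+\sigma)^2.$$
The bound on $m_i$ follows by induction from (11).

(c) Let $x_*$ be the projection of $x^c$ onto $X^*$. Strong convexity and $\Gamma_i\le\phi$ give
$$m_i+\frac{\|x_*-x_i\|^2}{2\lambda}\le\phi_*+\frac{d^2}{2\lambda},$$
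which implies the first inequality. With $d'=\operatorname{dist}(x_i,X^*)$, the second follows from $d^2-d'^2\le2d(d-d')\le2dr_i$.

(d) The linearizations of a positively homogeneous $f$ are linear, so $\Gamma_i$ is positively homogeneous. Since $(x^c-x_i)/\lambda\in\partial\Gamma_i(x_i)$, we get $\Gamma_i(x_i)=\langle x^c-x_i,x_i\rangle/\lambda$. Now add $r_i^2/(2\lambda)$. ∎

**Proof of Lemma 3.2.** If a cycle continues after iteration $i$, then
$$\frac\varepsilon4<\hat t_i\le\kappa_2\tau^{i-1}t_1\le\frac{2\kappa_2\bar\lambda M^2}{\bar\chi}\,e^{-(1-\tau)(i-1)}.$$
So every cycle has at most $T$ iterations.

If $\lambda\le\tau\varepsilon/(8(1-\tau)M^2)$, then $\delta\le\varepsilon/4$. Lemma 3.1(a) gives $\hat t_{i+1}\le\tau\hat t_i$, so the cycle is not bad. This proves $\lambda\ge\underline\lambda$.

If the first $k$ stages contain $k'$ bad cycles, then $\underline\lambda\le\lambda_k\le2^{k-k'}\lambda_0$. Hence $k+k'\le2k+\log_2(\lambda_0/\underline\lambda)$. ∎

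**Lemma A.1.** *Under the hypotheses of Theorem 4.2, inequality (8) holds for $k\le J$.*

*Proof.* The probability vector $\theta_k$ combines $i_k$ coordinate vectors, so $\|\theta_k\|^2\ge1/i_k$.

For OneCut, the squares of the cut weights at iteration $i$ sum to
$$\tau^{2(i-1)}+\frac{1-\tau}{1+\tau}\big(1-\tau^{2(i-1)}\big)\ge\frac{1-\tau}2\ge\frac{36}n.$$
Merging weights that belong to the same coordinate can only increase this sum.

For TwoCuts, it suffices to show $i_k\le n/36$. Suppose a cycle reaches iteration $i+2$, with $i\ge1$. Since $t_i>0$ and $\|s_i\|^2\ge1/n$,
$$E:=f(x_i)-A_i(x_i)\ge t_i+\frac{\bar\chi\lambda\|s_i\|^2}2\ge\frac{\bar\chi\lambda}{2n}.$$
Take $\vartheta=\bar\chi/(4n)$. We have $\Gamma_{i+1}\ge(1-\vartheta)A_i+\vartheta\ell_f(\cdot;x_i)$ and $\|f'(x_i)-s_i\|^2\le2$. Using also $t_{i+1}>0$,
$$t_i\ge m_{i+1}-m_i\ge\vartheta E-\lambda\vartheta^2\ge\frac{\lambda\bar\chi^2}{16n^2}.$$
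On the other hand, the cycle continued after iteration $i$, so $t_i\le2\hat t_i\le4\kappa_2\tau^{i-1}\lambda/\bar\chi$. Hence $(1-\tau)(i-1)\le\ln(64\kappa_2n^2/\bar\chi^3)$. Since $64e^3<1296$, every such cycle has length at most
$$3+\frac1{1-\tau}\ln\frac{64\kappa_2n^2}{\bar\chi^3}\le\frac1{1-\tau}\ln\frac{1296\,\kappa_2n^2}{\bar\chi^3}\le\frac n{36}.\qquad∎$$
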